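# Sum-of-Costs Anonymous Multi-Agent Path Finding on Obstacle-Free 2D Grids Is NP-Hard but Within a Constant Factor of the Assignment Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing sum-of-costs (SoC) in Anonymous Multi-Agent Path Finding was recently shown to be NP-hard on general graphs when agents stay at their goals. We study this problem on grids and compare its optimum with the assignment bound $W$, the minimum total start–goal distance. For obstacle-free grids of any fixed dimension, we give a deterministic polynomial-time algorithm that achieves SoC $O(W)$ for arbitrary starts and goals. The same holds when obstacles have bounded thickness and stretch distances by a bounded factor. More generally, among graphs whose balls grow like those of a fixed-dimensional grid, the optimum is $O(W)$ on all instances if and only if the graph satisfies a local isoperimetric inequality. The constants are large and are not optimized. We also prove that deciding whether the optimum equals $W$ is NP-hard on obstacle-free 2D grids.

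## I. Introduction

In Anonymous Multi-Agent Path Finding (AMAPF), interchangeable agents must occupy a set of goal vertices without colliding [2]. Network flow minimizes their makespan and their total distance in polynomial time [3]. Ma [1] recently proved that the sum of completion times behaves differently: it is NP-hard to minimize when finished agents stay at their goals. That paper leaves grids and approximability open.

Grids are the usual setting for MAPF. The usual lower bound on SoC is the cost $W$ of a minimum-distance assignment of agents to goals, which ignores collisions. Under goal staying, collisions can be very expensive. If one agent pushes through $L$ finished agents at time $t$, each of them now completes after time $t$. A movement of length $L$ then costs about $Lt$. Bounds on makespan and distance do not control this effect. *On which maps does goal staying cost only a constant factor over the assignment bound, and can such a plan be found efficiently?*

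We show that **on obstacle-free grids of fixed dimension, the optimal SoC is $\Theta(W)$ for every instance**. No assumption is made on the density, separation or overlap of starts and goals.

A planar example suggests why. Suppose that $k$ agents must travel a distance $R$ through a crowd and fill a solid block of goals. The block's perimeter forces some motion to last until time $\sqrt k$. However, any $k$ points within distance $R$ can be joined by a tree of length $O(R\sqrt k)$. Keeping such a tree unsettled until time $\sqrt k$ costs only $O(kR)$, which matches the assignment bound. The proof carries out this calculation at all scales simultaneously and then converts it into collision-free motion.

This paper makes three contributions.

1. We give a deterministic polynomial-time algorithm with SoC $O(W)$, and hence a constant-factor approximation, on obstacle-free grids of fixed dimension. It also handles obstacles of bounded thickness that stretch distances by a bounded factor.
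2. Among graphs with the ball growth of a fixed-dimensional grid, we characterize when the optimum is always $O(W)$. The condition is the absence of bottlenecks, in an isoperimetric sense.
3. We prove that exact optimization is NP-hard on 2D grids, even without obstacles. This answers the grid question of [1].

**Table I.** Goal-staying AMAPF. The graph classes are defined in Section III, and their parameters are fixed.

| Graph | Objective | Result | Reference |
|---|---|---|---|
| general | makespan, distance | polynomial | [3] |
| general | SoC | NP-hard | [1] |
| obstacle-free 2D grid | makespan | $O(\text{largest assigned distance})$ | [6] |
| obstacle-free grid, $\Delta$-open map | SoC | $O(W)$ in polynomial time | **this work** |
| grid growth | SoC | always $O(W)$ iff bottleneck-free | **this work** |
| obstacle-free 2D grid | SoC | NP-hard | **this work** |

## II. Related Work: Guarantees and Hardness on Grids

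For $N$ anonymous agents, staggered departures give SoC $W+O(N^2)$ [3]. TSWAP [4] and the tree algorithm of Calvi et al. [5] have absolute bounds in terms of $N$ and the size of the graph. None of these bounds gives a constant ratio.

The closest positive result is that of Demaine et al. [6]. On rectangular grids, they achieve makespan within a constant factor of the largest start–goal distance. Our theorem is an anonymous counterpart for SoC. Their plans may keep all agents active until the end, which an SoC guarantee cannot afford. Fekete et al. [7] relate labeled makespan to bottlenecks of the domain. Solovey et al. [8] bound total path length for separated unlabeled discs.

On grids with holes, SoC is NP-hard for labeled agents [9] and for two teams [10]. Our reduction has one team and no holes. It takes two ideas from [1]: a tight potential bound, and a collision between agents that are forced off their goals. Crossing all-or-nothing flows by giving them unequal weights is a device from planar hardness proofs such as [16].

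Several tools in the algorithm have precedents. Lemma 7 is a discrete version of a Semmes pencil of curves [11]. Its minimax proof follows Durand-Cartagena et al. [12]. The $R\sqrt k$ tree bound goes back to Few [14]. Combining a Steiner tree with short routes is standard in capacitated network design [13]. Lemma 3 is an anonymous analogue of congestion-plus-dilation scheduling [15]. We prove the versions that we need.

## III. Problem Formulation

An instance consists of a connected graph $G=(V,E)$, given explicitly, and sets $S,D\subseteq V$ of $N$ starts and $N$ goals. The two sets may overlap. In each step, every agent waits or moves along an edge. Two agents may not share a vertex or exchange positions across an edge. A solution ends with all goals occupied. An agent's completion time is the time of its last move, or zero if it never moves. SoC is the sum of these times, and $\mathrm{OPT}$ is its minimum. This is the model of [1]. Clearly
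$$\mathrm{OPT}\ \ge\ W:=\min_{\text{bijections }\sigma:S\to D}\ \sum_{s\in S}\operatorname{dist}(s,\sigma(s)).$$

Let $B(v,r)$ be the closed ball of radius $r$ about $v$. Fix an integer $d\ge2$ and a constant $c\ge1$. We say that $G$ has **grid growth** if there are integers $1\le a_1\le\dots\le a_{d-1}=:a$ such that, with $w(r)=\prod_j\min(r,a_j)$,
$$c^{-1}r\,w(r)\le |B(v,r)|\le c\,r\,w(r)\tag{1}$$
for all $v$ and all integers $1\le r\le\operatorname{diam}G$. Thus $w(r)$ is the cross-section at scale $r$. We use four consequences, for $r,s,R\ge1$.

- **(F1)** Degrees are $O(1)$, and $|B(v,2r)|=O(|B(v,r)|)$.
- **(F2)** $w(rs)\le w(r)w(s)$. The ratio $w(r)/r$ is nondecreasing on $[1,a]$, and $w$ is constant beyond $a$.
- **(F3)** A ball of radius $O(R)$ contains $O(s\,w(s))$ vertices at pairwise distance at least $R/s$.
- **(F4)** $\sum_{z\in B(v,r)}1/w(1+\operatorname{dist}(v,z))=O(r)$.

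Here (F3) follows by packing disjoint balls and applying (F2), and (F4) by summing over dyadic shells.

We call $G$ **$\kappa$-bottleneck-free**, where $\kappa\ge1$, if every ball $B=B(v,r)$ of integer radius $r\ge1$ and every $U\subseteq V$ satisfy
$$\min(|B\cap U|,|B\setminus U|)\le \kappa r\,\partial(U),\tag{2}$$
where $\partial(U)$ counts the edges inside $B(v,\kappa r)$ with exactly one end in $U$.

Let $\Gamma=[n_1]\times\dots\times[n_d]$ be an obstacle-free grid. An induced subgraph $G$ is a **$\Delta$-open map** if every cell of $\Gamma$ is within distance $\Delta$ of $V(G)$, and $\operatorname{dist}_G\le\Delta\operatorname{dist}_\Gamma$ on $V(G)$. The grid itself is $1$-open. A 2D warehouse with rectangular shelves of bounded size, each surrounded by free cells, is $O(1)$-open.

**Proposition 1.** *A $\Delta$-open map has grid growth and is $\kappa$-bottleneck-free, with $c$ and $\kappa$ depending only on $d$ and $\Delta$.*

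*Proof.* Assume $n_1\le\dots\le n_d$ and take $a_j=n_j$. Balls of $\Gamma$ of radius $1\le r=O(n_d)$ have size $\Theta(rw(r))$. Map each cell to a nearest vertex of $G$. This map fixes $V(G)$, has fibers of size $O(1)$, and sends adjacent cells to vertices at $G$-distance $O(1)$. Together with $\operatorname{dist}_G\ge\operatorname{dist}_\Gamma$, this gives (1).

Enclose $B=B(v,r)$ in a subgrid $Q$ with sides $O(r)$ and $|Q|=O(|B|)$. Join every ordered pair of cells of $Q$ by correcting the coordinates in order. Each edge lies on $O(r|Q|)$ of these paths. Map the paths into $G$, filling gaps with shortest paths. The resulting walks stay in $B(v,O(r))$ and use each edge $O(r|B|)$ times. At least $|B\cap U|\,|B\setminus U|$ of them cross the cut, which gives (2). ∎

## IV. Fractional Plans and Goal Deadlines

This section applies to every graph. Its starting point is that flow integrality returns once each goal has a fixed settlement deadline.

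A *configuration* is a function $x:V\to[0,1]$. A *flow* $f$ assigns nonnegative values to directed edges. It *takes $x$ to $y$* if $y=x+\mathrm{in}_f-\mathrm{out}_f$. Its *load* is $\max_v(\mathrm{in}_f(v)+\mathrm{out}_f(v))$. Its *length* $|f|$ is the sum of its values. Its *support* $V(f)$ consists of the endpoints of edges with positive value. The length is at most the load times $|V(f)|$.

A *step* is a flow $f$ taking a configuration $x$ to another configuration, with $\mathrm{out}_f\le x$. It *touches* the vertices of $V(f)$. A *plan* is a sequence of steps. The reverse of a step is again a step.

**Lemma 2.** *Suppose a plan of $H$ steps takes $\mathbf 1_S$ to $\mathbf 1_D$ and touches no goal $g$ after step $\tau_g$. Then a solution with SoC at most $\sum_g\tau_g$ can be computed in time polynomial in $|V|$ and $H$.*

*Proof.* Take the time-expanded network with unit vertex capacities. Delete the move arcs into and out of $g$ after step $\tau_g$. The plan is a fractional flow of value $N$ in this network, so an integral one exists. Replace any exchange across an edge by two waits. The final occupant of $g$ is there from time $\tau_g$ onward. ∎

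Fix an integer $q\ge2$. Given configurations $x,y$, call $v$ *wet* if $\min(x(v),y(v))\ge1/q$, and *dry* otherwise. A wet vertex can relay a small flow without delay, by sending out its own mass while receiving a replacement.

**Lemma 3 (Pipelining).** *Let $x,y$ be configurations and $T,L$ positive integers. Consider weighted simple paths, with total weight $\alpha(v)\le x(v)$ starting at $v$ and $\alpha'(v)$ ending at $v$, where $y=x-\alpha+\alpha'$. Suppose the paths containing any one vertex have total weight at most $T$, and each path has at most $L$ dry vertices. Then a plan of $2(qT+L)$ steps takes $x$ to $y$ and touches only vertices on the paths.*

*Proof.* By symmetry and reversal, it suffices to go from $x$ to $(x+y)/2$ in $M+L$ steps, where $M=qT$. Call $v$ a *relay* if $x(v)\ge1/q$. Consider an edge of a path of weight $\mu$ that is preceded by $j$ interior non-relay vertices, so $j\le L$. Send $\mu/(2M)$ along it in each of the steps $j+1,\dots,j+M$.

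After $t$ steps, put $s=\min(t,M)/(2M)\le1/2$. The mass at $v$ is
$$x(v)-s\alpha(v)+\eta(v)+\theta(v),$$
where $\eta(v)\le s\alpha'(v)$ has arrived and $\theta(v)$ is in transit. At a relay $\theta=0$, and elsewhere $\theta\le T/(2M)=1/(2q)$. So the mass is at most $(1-s)x+sy+\theta$. This is at most $1$ at a relay, and at most $1/2+1/q\le1$ elsewhere.

The mass is also at least $x/2+\theta$. In the next step a relay sends at most $1/(2q)\le x/2$. Any other vertex sends at most $\theta+\alpha/(2M)\le\theta+x/2$. Hence every step is valid. ∎

Long dry stretches cannot be crossed quickly. The next lemma executes part of a flow and charges the vertices left unsettled to distance already traveled. We call a flow or configuration *$q$-integral* if its values are multiples of $1/q$.

**Lemma 4 (Advancing).** *Let $f$ take a configuration $x$ to a configuration $y$, with all three $q$-integral. Suppose no vertex has both $x(v)=0$ and $y(v)=1$. Let $T$ and $L\ge qT$ be positive integers such that $f$ has load at most $T$. One can compute a $q$-integral configuration $x'$, a $q$-integral flow $f'\le f$ taking $x'$ to $y$, and an integer $\ell\ge0$ such that:*

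1. *a plan of at most $6L$ steps takes $x$ to $x'$ and touches only $V(f)$;*
2. *$|f'|\le|f|-\ell L/q$;*
3. *at most $\ell$ vertices have $x'(v)<y(v)$;*
4. *at most $\ell$ vertices of $V(f')$ have $y(v)\ge2/q$.*

*If $L\ge|V|$, then $\ell=0$ and $f'=0$.*

*Proof.* Cancel directed cycles in $f$. Place $qx(v)$ particles of mass $1/q$ at each $v$, and pin one particle at every wet vertex. The *age* of an unpinned particle is the number of dry vertices on its route so far.

Process the vertices in topological order. At $v$, retain $qy(v)$ particles: the pinned one, if present, and then the oldest of the others. Distribute the rest over the outgoing edges according to $f$. Flow conservation makes this possible. Each vertex lies on at most $qT$ nontrivial routes. Call a particle *old* if its final age exceeds $L$, and let $\ell$ count the old particles.

A particle of final age at least $2L$ has $L$ dry vertices at which its age becomes $L+1,\dots,2L$. Each vertex belongs to at most $qT\le L$ such lists. By Hall's theorem, the lists have distinct representatives. Stop each of these particles at its representative, and let all other particles finish their routes. Let $x'$ be the resulting mass distribution, and let $f'$ consist of the untraveled tails.

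By hypothesis, every dry vertex has $y\le1-1/q$. It receives at most one extra particle, so $x'\le1$. Pinning keeps all wet vertices wet for the pair $(x,x')$. Each traveled route therefore has at most $2L$ dry vertices, and Lemma 3 gives (1).

Every old particle travels at least $L$ edges, which gives (2). A vertex with $x'<y$ is the end of a tail, which gives (3). Each $v\in V(f')$ is visited by a particle whose age there exceeds $L$. If $y(v)\ge2/q$, then $v$ retains an oldest unpinned particle, so the route of an old particle ends at $v$. This gives (4). Finally, ages never exceed $|V|$. ∎

## V. A Constant-Factor Bound for AMAPF-SoC

**Theorem 5.** *Fix $d$ and $c$, and let $G$ have grid growth.*

*(a) For each fixed $\kappa$ there is a constant $C=C(d,c,\kappa)$ with the following property. If $G$ is $\kappa$-bottleneck-free, a solution with SoC at most $CW$ can be computed in deterministic polynomial time for all $S,D$.*

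*(b) If $\mathrm{OPT}\le CW$ for every instance on $G$, where $C\ge1$, then $G$ is $8C$-bottleneck-free.*

**Corollary 6.** *For fixed $d$ and $\Delta$, goal-staying AMAPF-SoC has a polynomial-time constant-factor approximation on $\Delta$-open maps, and $\mathrm{OPT}=\Theta(W)$. This includes obstacle-free grids of any aspect ratio.*

The corollary follows from Proposition 1. In Sections V-A to V-C, $G$ satisfies the hypotheses of (a). Implicit constants depend only on $d,c,\kappa$. Suitable integers $a_j\le|V|$ can be found by enumeration.

### A. Spreading a Single Route

**Lemma 7.** *There is an integer $b=O(1)$ with the following property. For distinct vertices $u,v$ at distance $R$, one can compute a distribution on simple $u$–$v$ paths of length at most $bR$ that visits each $z$ with probability at most $b/w(1+\rho(z))$, where $\rho(z)=\operatorname{dist}(z,\{u,v\})$.*

We call this distribution the *pencil* of $u,v$.

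*Proof.* Fix positive vertex weights $\varphi$, and let $F(z)$ be the least weight of a $u$–$z$ path. Across an edge $zz'$, $F$ changes by at most $\varphi(z)+\varphi(z')$. Apply (2) to the sets $\{F>\theta\}$ and integrate over $\theta$. The left side integrates to $\sum_B|F-m|$, where $m$ is a median of $F$ on $B$. Thus, for $B=B(z,r)$ with $r=O(R)$,
$$\frac1{|B|}\sum_{B}|F-m|=O\!\left(\frac{\varphi(B(z,\kappa r))}{w(r)}\right).\tag{3}$$

On a shortest $u$–$v$ path, mark each $z$ for which $\rho(z)$ is a power of two below $a$, or a multiple of $a$ (including zero). Put $r_z=\min(a,1+\rho(z))$. Consecutive marked vertices $z,z'$ have radii within a factor of two and distance at most $2r_z$. So $B(z,r_z)$ and $B(z',r_{z'})$ each fill a constant fraction of $B(z,4r_z)$, and (3) bounds the difference between the means of $F$ on them. The same comparison applies to $\{u\}$ and $B(u,1)$, and to $\{v\}$ and $B(v,1)$. Telescoping gives
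$$F(v)=O\Big(\sum_{z\text{ marked}}\varphi(B(z,4\kappa r_z))/w(r_z)\Big).$$

A vertex $y$ lies in $O(1)$ of these balls with $r_z=a$. The other balls containing $y$ satisfy $1+\rho(y)=O(r_z)$, and their radii grow geometrically from each end of the path. By (F2), $F(v)=O(\langle\varphi,k\rangle)$, where $k(y)=1/w(1+\rho(y))$ if $\rho(y)\le7\kappa R$ and $k(y)=0$ otherwise. By (F4), $\sum_yk(y)=O(R)$.

Now apply this estimate to the weights $\varphi+\langle\varphi,k\rangle/R$. We obtain a single path of length $O(R)$ and $\varphi$-weight $O(\langle\varphi,k\rangle)$. By continuity, such a path exists for all $\varphi\ge0$. The minimax theorem then gives the distribution. To compute it, solve the linear program for a unit flow in a network with $bR+1$ layers, decompose the flow, and remove cycles from the walks. ∎

### B. Levels and Sparse Flows

By the triangle inequality, some optimal assignment fixes $S\cap D$. List its other pairs as $(s_p,g_p)$, with distances $R_1\ge R_2\ge\cdots\ge1$. All their endpoints are distinct, and $\sum_pR_p=W$.

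**Lemma 8.** *One can assign each pair a level $t\in\{1,2,4,\dots\}$, $t\le2N$, and compute integral flows $f^t$ with the following properties. The flow $f^t$ takes the starts of the level-$t$ pairs to their goals and has load $O(t)$. Moreover,*
$$\sum_t t\,|V(f^t)|=O(W).$$

*Proof.* Define
$$m_p=\#\{p'\le p:\ p'\text{ has an endpoint in }B(s_p,3bR_p)\},$$
$$m'_p=\#\{p'\le p:\ \operatorname{dist}(s_p,s_{p'})\le4bR_{p'}\}.$$
Then $1\le m_p\le m'_p\le N$. The level of $p$ is the least power of two $t\ge1$ with
$$m_p\le t\,w(t)\qquad\text{and}\qquad m'_p\le t\,w(a).$$

*Fractional routing.* Let $\phi_t$ be the sum of the pencils of the level-$t$ pairs. Then $\sum_t|\phi_t|\le bW$. We claim that $\phi_t$ has load $O(t)$.

Fix $z$, and consider the level-$t$ pairs with $\operatorname{dist}(z,s_p)\le bR_p$. No other pencil of this level visits $z$. Put $\rho_p=\operatorname{dist}(z,\{s_p,g_p\})$. For a power of two $r\le a$, consider those pairs with $r\le1+\rho_p<2r$. There are $O(rw(r))$ of them, because endpoints are distinct. If $p$ is the last one, each has an endpoint within $2r-2\le2\rho_p\le2bR_p$ of $z$. All are therefore counted by $m_p$, so there are also at most $tw(t)$. By (F2), the total contribution over these $r$ is
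$$O\Big(\sum_{r\le t}r+\sum_{t<r\le a}\frac{t\,w(t)}{w(r)}\Big)=O(t).$$
Each remaining pair contributes $O(1/w(a))$. All of them are counted by $m'_p\le tw(a)$ for the last such $p$. This proves the claim.

*Connecting the endpoints.* We next build edge sets $F_t$ that connect the two endpoints of every level-$t$ pair, with
$$\sum_t t\,|F_t|=O(W).\tag{4}$$

First suppose $m'_p>tw(a)/2$. Add a shortest $s_p$–$g_p$ path to $F_t$. Define
$$\nu(z)=\#\{p':z\in B(s_{p'},5bR_{p'})\}/w(a).$$
Every vertex $z$ on the added path has $t<2\nu(z)$. Hence the distinct levels at which such paths use $z$ sum to at most $4\nu(z)$. By (1), $\sum_z\nu(z)=O(W)$. Since degrees are bounded, these paths satisfy (4).

For every other pair, either $t=1$ or minimality gives
$$\tfrac t2\,w(\tfrac t2)<m_p\le m'_p\le\tfrac t2\,w(a).$$
In both cases $t\le2a$ and $tw(t)=O(m_p)$.

For each power of two $R$, choose a maximal set of *centers* at pairwise distance greater than $R$. Group these other pairs by their level $t$, the scale $R\le R_p<2R$, and a center $o$ within distance $R$ of $s_p$. For the last pair $p$ of a group, $m_p$ counts the whole group. So the group has at most $tw(t)$ pairs, and its endpoints lie in $B(o,3R)$.

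List these endpoints in any order, and join each to its nearest predecessor by a shortest path. By (F3), only $O(sw(s))$ connections have length at least $R/s$. Summing over powers of two $s\le t$, and using $t\le2a$ with (F2), their total length is
$$O\Big(\sum_{s\le t}\frac Rs\,s\,w(s)+\frac Rt\,t\,w(t)\Big)=O(R\,w(t)).$$
Add them to $F_t$. The group contributes $O(R\,t\,w(t))$ to (4).

Let $M(R,o)$ count the pairs of distance at least $R$ with an endpoint in $B(o,7bR)$. A nonempty group has $tw(t)=O(M(R,o))$. Summing geometrically over $t$, the groups at $(R,o)$ contribute $O(R\,M(R,o))$. By (F3), each pair is counted at $O(1)$ centers per scale. The total is therefore
$$O\Big(\sum_R R\cdot\#\{p:R_p\ge R\}\Big)=O(W),$$
which proves (4).

*Rounding.* Fix $t$, orient the edges arbitrarily, and write flows as signed edge values. Let $\psi$ be an integral flow on $F_t$ that routes the level-$t$ pairs. Then $(\phi_t/t,-\psi/t)$ is a circulation on $G$ together with parallel copies of the edges of $F_t$.

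By minimum-cost flow integrality, we can round each coordinate up or down to get an integral circulation $(\phi',-\psi')$ with $\sum_e|\phi'_e|\le|\phi_t|/t$. Here we use that absolute value is linear between consecutive integers. Set
$$f^t=t\phi'+(\psi-t\psi').$$
This flow is integral and has the same divergence as $\psi$. On each edge it differs from $\phi_t$ by at most $2t$, so its load is $O(t)$. It uses at most $|\phi_t|/t+|F_t|$ edges. The lemma follows from (4). ∎

### C. Priming Empty Goals

Lemma 4 excludes vertices that must go from empty to full. We remove each such vertex either by borrowing a particle for it or by temporarily moving part of its demand elsewhere.

**Lemma 9.** *There are constant integers $q\ge4$ and $\gamma\ge1$ with the following property. Let $T$ be a positive integer. Let a flow $h$ of load at most $2T$ take a $q$-integral configuration $x$ to $\mathbf 1_Y$, and put $Z=\{z\in Y:x(z)<1/2\}$. One can compute $q$-integral configurations $\tilde x,\tilde y$, $q$-integral flows $u,u'$, and a set $\Omega$ with $|\Omega|\le\gamma|Z|$, such that:*

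1. *a plan of at most $\gamma T$ steps takes $x$ to $\tilde x$ and touches only $\Omega$;*
2. *$h+u$ takes $\tilde x$ to $\tilde y$, and $u'$ takes $\tilde y$ to $\mathbf 1_Y$;*
3. *$u$ and $u'$ have load at most $\gamma T$ and support in $\Omega$;*
4. *no vertex has both $\tilde x=0$ and $\tilde y=1$, and $\tilde y\ge1-1/q$ on $Y$.*

*Proof.* For $z\in Z$, let $r_z\ge1$ be the least integer such that at least a quarter of $B(z,r_z)$ lies outside $Z$. The function $\mathbf 1_Y-x$ exceeds $1/2$ on $Z$ and is at least $-1$ elsewhere. For an integer $r<r_z$, its sum over $B(z,r)$ thus exceeds $|B(z,r)|/8$. This sum is the net inflow of $h$, which is at most $2T\,|B(z,r+1)\setminus B(z,r)|$. Hence
$$|B(z,r+1)|\ge\Big(1+\frac1{16T}\Big)|B(z,r)|\qquad(r<r_z).$$
So $r_z$ exists. Comparing radii $r$ and $2r$ by (F1) gives $r_z=O(T)$.

Process $Z$ in order of increasing $r_z$. Give $z$ a *partner* $z^*\in B(z,r_z)\setminus Z$ that has been chosen least often so far. Every earlier vertex with a partner in this ball lies in $B(z,2r_z)$. So $z^*$ was previously chosen at most $4|B(z,2r_z)|/|B(z,r_z)|$ times. Thus a constant integer $\mu$ bounds the number of uses of any partner. Set $q=4\mu$.

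Start with $\tilde x=x$ and $\tilde y=\mathbf 1_Y$, and treat each $z\in Z$ as follows.

- If $z^*\in Y$, move mass $1/q$ from $z^*$ to $z$ in $\tilde x$.
- If $z^*\notin Y$, move mass $1/q$ from $z$ to $z^*$ in $\tilde y$.

A partner in $Y$ starts with mass at least $1/2$ and loses at most $1/4$. A partner outside $Y$ receives demand at most $1/4$. Each $z\in Z$ ends with $\tilde x(z)>0$ or $\tilde y(z)<1$. So $\tilde x,\tilde y$ are configurations satisfying (4).

Join each $z$ to $z^*$ by its pencil, with weight $1/q$. These paths have length $O(T)$, and each vertex is an endpoint of $O(1)$ pencils. By (F4), the weight through any vertex is $O(T)$. All the paths lie in $\Omega=\bigcup_zB(z,br_z)$. Lemma 3 gives (1).

Let $u$ send $1/q$ from every $z$ to $z^*$ along its pencil. Let $u'$ send $1/q$ back from $z^*$ to $z$ whenever $z^*\notin Y$. By flow integrality, round the edge values up or down to multiples of $1/q$ without changing divergences. This gives (2) and (3).

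To bound $\Omega$, greedily select disjoint balls $B(z,r_z)$ in order of decreasing radius. Their enlargements $B(z,(b+2)r_z)$ cover $\Omega$. By (F1) and the minimality of $r_z$, each enlargement has size
$$O(|B(z,r_z-1)|)=O(|Z\cap B(z,r_z)|).$$
Disjointness gives $|\Omega|=O(|Z|)$. ∎

### D. The Algorithm and Its Cost

*Proof of Theorem 5.* (a) Put
$$\beta=2+2\gamma,\qquad T_i=\beta^i,\qquad L_i=4q\gamma^2\beta\,T_i.$$
Let $c_1t$ bound the load of $f^t$. Assign level $t$ to the first phase $i\ge1$ with $T_i\ge2c_1t$, and let $f_i$ be the sum of the flows assigned to phase $i$. Then $f_i$ has load at most $T_i$, and
$$\sum_iT_i|V(f_i)|=O(W).\tag{5}$$
Let $Y_0=S$. Obtain $Y_i$ from $Y_{i-1}$ by replacing the starts routed by $f_i$ with their goals. Thus $Y_i\setminus Y_{i-1}\subseteq V(f_i)$.

*Phases.* After phase $i$ we have a configuration $x_i$ and a *backlog* flow $e_i$ of load at most $T_{i+1}$ taking $x_i$ to $\mathbf 1_{Y_i}$. Both are $q$-integral. Initially $x_0=\mathbf 1_S$, $e_0=f'_0=0$, $\ell_0=0$ and $\Omega_0=\emptyset$. Phase $i$ has three parts.

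1. Apply Lemma 9 to $x_{i-1}$, $Y_i$ and $h=e_{i-1}+f_i$, with $T=T_i$. This gives $Z_i,\Omega_i,\tilde x_i,\tilde y_i,u_i,u'_i$.
2. Apply Lemma 4 to $\tilde x_i$, $\tilde y_i$ and $h+u_i$, with $T=T_{i+1}$ and $L=L_i$. This gives $x_i,f'_i,\ell_i$.
3. Set $e_i=f'_i+u'_i$. Its load is at most $(2+2\gamma)T_i=T_{i+1}$.

Concatenate the plans from the two lemmas. Phase $i$ then ends by step $O(T_i)$.

*Charging.* A vertex of $Z_i\cap Y_{i-1}$ has $x_{i-1}<1/2<\tilde y_{i-1}$, and there is no such vertex for $i=1$. Lemma 4(3) therefore gives
$$|Z_i|\le|V(f_i)|+\ell_{i-1}.\tag{6}$$
Also $|u_i|+|u'_i|\le2\gamma^2T_i|Z_i|$. By Lemma 4(2),
$$|e_i|\le|e_{i-1}|+(1+2\gamma^2)T_i|V(f_i)|+2\gamma^2\beta\,T_{i-1}\ell_{i-1}-4\gamma^2\beta\,T_i\ell_i.$$
Summing over the phases and using (5) and (6), we obtain
$$\sum_iT_i\ell_i=O(W),\qquad\sum_iT_i|\Omega_i|=O(W).\tag{7}$$

*Termination.* Let $I-1$ be the first phase with $Y_{I-1}=D$ and $L_{I-1}\ge|V|$. Then $\ell_{I-1}=0$, so $Z_I=\Omega_I=\emptyset$. Hence $u'_I=f'_I=0$ and $x_I=\mathbf 1_D$. The plan has $O(|V|)$ steps, and all constructions take polynomial time.

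*Cost.* An untouched goal has deadline zero. A goal $g$ last touched in phase $i$ has deadline $O(T_i)$. If $g\notin Y_{i-1}$, then $g\in V(f_j)$ for some $j\ge i$, and (5) pays for it. Otherwise $g$ lies in
$$V(f_i)\ \cup\ \Omega_i\ \cup\ \Omega_{i-1}\ \cup\ \big(V(f'_{i-1})\cap Y_{i-1}\big).$$
The last set has at most $\ell_{i-1}$ elements by Lemma 4(4), because $\tilde y_{i-1}\ge1-1/q\ge2/q$ on $Y_{i-1}$. By (5) and (7), the deadlines sum to $O(W)$. Lemma 2 gives the required solution.

(b) Given $B=B(v,r)$ and $U$, let $k=\min(|B\cap U|,|B\setminus U|)$. Choose $k$ starts in $B\cap U$ and $k$ goals in $B\setminus U$. Then $\mathrm{OPT}\le2Crk$, so in an optimal solution at least $k/2$ agents finish by time $4Cr$. These agents stay in $B(v,(4C+1)r)$ and cross the cut. An edge carries at most one agent per step. Hence $k/2\le4Cr\,\partial(U)$, which is (2) with $\kappa=8C$. ∎

## VI. NP-Hardness on Obstacle-Free Grids

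**Theorem 10.** *Deciding whether $\mathrm{OPT}=W$ is NP-hard on obstacle-free square 2D grids. Hence so is computing a minimum-SoC solution.*

We reduce from Exact Cover, which is NP-complete [17]. Given subsets of $\{1,\dots,n\}$, it asks for a subfamily that contains each element exactly once. We may assume that every element occurs in some set.

### A. A Planar Circuit

Consider parallel wires carrying bits, with prescribed input and output strings. Two types of gate act on adjacent wires. A *mixer* may output any two bits with the same sum as its inputs. A *tie* requires both inputs and both outputs to be equal. The circuit is *feasible* if its wire segments can be given consistent bits.

A bubble-sort network of mixers on consecutive wires can output exactly the strings with the same number of ones as its input. Call it a *shuffle*.

For each occurrence of element $j$ in a set, create a *cable* of $j$ adjacent wires. Initially, the cables of each set are consecutive. The input is any fixed string with $\sum_{j=1}^nj$ ones. The circuit has three stages.

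1. Shuffle all wires, then tie together the wires of each set. Each set now has one bit, copied to all its cables.
2. Sort the cables by width, exchanging only adjacent cables of widths $j\ne j'$. To exchange them, shuffle their wires and then tie the wires within each new cable position. The numbers $0,j,j',j+j'$ are distinct, so each cable keeps its bit.
3. For each $j$, shuffle the cables of width $j$ and prescribe an output with exactly $j$ ones.

The circuit has polynomial size and is feasible exactly when an exact cover exists. If its ties are replaced by mixers, it is always feasible: the first shuffle produces the output string, and later gates copy their inputs.

### B. Reduction

We place starts and goals in $\mathbb Z^2$ and give each a potential $\lambda$. Some cells are declared *plain*. A plain cell with odd coordinate sum is a start of potential $0$. One with even coordinate sum is a goal of potential $1$.

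*Wires.* A wire segment is an induced path of plain cells. Circuit inputs and outputs are dead ends.

*Mixer gadget.* Take a $2\times2$ block of plain cells. One wire leaves each cell, in four different directions.

*Tie gadget.* Relative to a center with even coordinate sum, use the following cells.

| Cells | Role | $\lambda$ |
|---|---|---|
| $(0,0)$ | goal | $3$ |
| $(1,0),(0,1)$ | goals | $2$ |
| $(2,0),(0,2)$ | starts and goals | $1$ |
| $(1,1)$ | start | $1$ |
| $(3,0),(0,3)$ | starts, called ports | $0$ |
| $(5,0),(0,5)$ | starts, called ports | $-2$ |

The *row ports* $(3,0)$ and $(5,0)$ are the inputs. Their wires begin at $(3,-1)$ heading south and at $(8,0)$ heading east, respectively. The *column ports* $(0,3)$ and $(0,5)$ are the outputs. Their wires begin at $(-1,3)$ heading west and at $(0,8)$ heading north. All four first cells are plain goals.

*Layout.* The circuit is a plane graph of maximum degree four, and the two inputs of each gate are consecutive around it. Every such graph has an embedding-preserving orthogonal grid drawing of polynomial area, computable in polynomial time [18]. Scale the drawing by a large even constant and insert suitably rotated gadgets. Let each wire run straight for 20 cells from its gadget and then shift by at most three cells to join its drawn edge. At this scale there are no unintended adjacencies, and only a gadget's own wires come within distance 10 of it. Let $G$ be a full square grid containing the construction.

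### C. SoC Threshold

Every start $s$ and goal $g$ satisfy $\lambda(g)-\lambda(s)\le\operatorname{dist}(s,g)$. Potential differences are at most $5$, so this can be checked from the table. Call the pair *tight* if equality holds. A plain start is tight exactly with the adjacent plain goals. Up to exchanging coordinates, the other tight pairs are as follows.

| Start | Tight goals |
|---|---|
| $(1,1)$ | $(0,0),(1,0),(0,1)$ |
| $(2,0)$ | $(0,0),(1,0),(2,0)$ |
| $(3,0)$ | $(0,0),(1,0),(2,0),(3,-1)$ |
| $(5,0)$ | $(0,0),(1,0),(2,0),(3,-1),(8,0)$ |

Consequently
$$\mathrm{OPT}\ge W\ge\Lambda:=\sum_{g\in D}\lambda(g)-\sum_{s\in S}\lambda(s).$$
A solution costs $\Lambda$ exactly when every agent follows a shortest path to a tight goal without waiting and then stays there.

### D. Correctness

**Lemma 11.** *In a solution of cost $\Lambda$, either both row ports or both column ports of each tie take goals of that gadget. The other two ports take the first cells of their own wires. Both choices can be executed without collisions.*

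*Proof.* The agents at $(1,1),(2,0),(0,2)$ must take three of the gadget's five goals. Exactly two ports take the others.

Suppose these are one row port and one column port. The row port's agent travels along its row, to or through $(2,0)$. So the agent at $(2,0)$ cannot stay, and tightness puts it at $(1,0)$ at time one. Similarly, the agent from $(0,2)$ is at $(0,1)$ at time one. But the agent from $(1,1)$ must also be in one of these two cells at that time, a collision.

Thus, by symmetry, we may suppose that both row ports enter. The agent at $(0,3)$ must take $(-1,3)$, and then the one at $(0,5)$ must take $(0,8)$. Execute these two moves together with
$$(2,0)\to(0,0),\quad(3,0)\to(1,0),\quad(5,0)\to(2,0),\quad(1,1)\to(0,1).$$
All agents depart at once and move in straight lines, while the agent at $(0,2)$ stays. No collision occurs. ∎

*Proof of Theorem 10.* Form a bipartite graph by joining adjacent plain cells and joining each port to the first cell of its wire. By Lemma 11, a solution of cost $\Lambda$ exists exactly when this graph has a matching that covers all plain cells and, at each tie, precisely the row ports or precisely the column ports. Matched plain starts simply move one step.

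Orient matched edges from start to goal and unmatched edges from goal to start. A cell of degree two is matched once exactly when it has one incoming and one outgoing edge. So each wire is oriented consistently, in either direction. Give it bit one if it points toward the circuit output.

At a dead end the last edge is matched. We can therefore prescribe either bit by extending the wire by one cell if necessary. At a mixer, the matching can be completed inside the block exactly when equally many of its starts and goals are matched outside. Equivalently, exactly two wires point inward, which is the mixer rule. At a tie, the two permitted choices give four zeros or four ones. Hence $\mathrm{OPT}=\Lambda$ exactly when the circuit is feasible.

It remains to show that $W=\Lambda$ always holds. If collisions are ignored, any row port and any column port can also enter a tie together. Assign them to $(1,0)$ and $(0,1)$, assign $(1,1)$ to $(0,0)$, and fix $(2,0)$ and $(0,2)$. So tight assignments realize every mixer pattern at a tie. The circuit with ties replaced by mixers is feasible, which gives $W=\Lambda$. Thus $\mathrm{OPT}=W$ if and only if an exact cover exists. ∎

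## VII. Discussion and Conclusion

On obstacle-free 2D grids, goal staying makes exact optimization hard, but it raises the cost by only a constant factor over a minimum-distance assignment. For graphs with grid growth, bottlenecks are the only obstruction to such a bound.

The bound transfers to every relaxation whose value lies between $W$ and $\mathrm{OPT}$. The disappearing-agent optimum is one example. The goal-settlement LP of [1], with a horizon long enough to contain an optimal solution, is another. At each step its objective is at least the mass that is not waiting at goals, and hence at least the mass that moves. Its value is therefore at least $W$. Although that LP is not integral, its integrality gap is bounded on $\Delta$-open maps for fixed $d$ and $\Delta$.

Our constants are far too large for the algorithm to be practical. We do not determine the worst ratio $\mathrm{OPT}/W$ on obstacle-free grids, or whether these grids admit an approximation scheme. For arbitrary obstacles, a different lower bound is needed: Theorem 5(b) gives instances with $\mathrm{OPT}/W=\Omega(n)$ on an $n\times n$ grid cut in half by a wall with one door.

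## References

[1] H. Ma, "Goal staying makes sum-of-costs anonymous multi-agent path finding NP-hard," arXiv:2608.28658, 2026.

[2] R. Stern et al., "Multi-agent pathfinding: Definitions, variants, and benchmarks," *SoCS*, 2019.

[3] J. Yu and S. M. LaValle, "Multi-agent path planning and network flow," *WAFR*, 2012.

[4] K. Okumura and X. Défago, "Solving simultaneous target assignment and path planning efficiently with time-independent execution," *Artificial Intelligence*, 2023.

[5] A. Calvi, P. Le Bodic, S. McGuire, and E. Lam, "Optimal unlabeled pebble motion on trees and its application to multi-agent path finding," arXiv:2603.23503, 2026.

[6] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Comput.*, 2019.

[7] S. P. Fekete, R. Kosfeld, P. Kramer, J. Neutzner, C. Rieck, and C. Scheffer, "Coordinated motion planning: Multi-agent path finding in a densely packed, bounded domain," arXiv:2409.06486, 2024.

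[8] K. Solovey, J. Yu, O. Zamir, and D. Halperin, "Motion planning for unlabeled discs with optimality guarantees," *RSS*, 2015.

[9] J. Banfi, N. Basilico, and F. Amigoni, "Intractability of time-optimal multirobot path planning on 2D grid graphs with holes," *IEEE Robotics and Automation Letters*, 2017.

[10] T. Geft, "Fine-grained complexity analysis of multi-agent path finding on 2D grids," *SoCS*, 2023.

[11] S. Semmes, "Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincaré inequalities," *Selecta Math.*, 1996.

[12] E. Durand-Cartagena, S. Eriksson-Bique, R. Korte, and N. Shanmugalingam, "Equivalence of two BV classes of functions in metric spaces, and existence of a Semmes family of curves under a 1-Poincaré inequality," arXiv:1809.03861, 2018.

[13] R. Hassin, R. Ravi, and F. S. Salman, "Approximation algorithms for a capacitated network design problem," *Algorithmica*, 2004.

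[14] L. Few, "The shortest path and the shortest road through $n$ points," *Mathematika*, 1955.

[15] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps," *Combinatorica*, 1994.

[16] H. L. Bodlaender and K. Szilágyi, "XNLP-hardness of parameterized problems on planar graphs," *WG*, 2024.

[17] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[18] R. Tamassia, "On embedding a graph in the grid with the minimum number of bends," *SIAM J. Comput.*, 1987.
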